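\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ep}{\epsilon}

\title{A Simple Smoothed Lower Bound for Howard's Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Christ and Yannakakis that Howard's Policy Iteration can take $2^{\Omega(N^{1/3})}$ iterations on an $N$-state Markov Decision Process under every perturbation of its nonzero parameters by at most $1/N$. The proof uses one construction, with a single nonzero reward. It also gives more: the lower bound is $2^{\Omega(\sqrt N)}$, the perturbations may have constant size, and the result covers the reachability criterion as well as the total reward and average reward criteria.
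\end{abstract}

\section{Introduction}

A \emph{Markov Decision Process (MDP)} describes an agent who moves through a finite set of states by choosing actions, each of which pays a reward and leads to a random next state \cite{Puterman}. A standard method for finding an optimal policy is \emph{Policy Iteration} (PI) \cite{Howard}. In its classical form, called \emph{Howard's PI} or \emph{Greedy PI}, it evaluates the current policy, lets all states that can improve move to their best actions at once, and repeats.

Greedy PI is fast in practice, and it is strongly polynomial for a fixed discount factor \cite{Ye}. Its worst case is nevertheless exponential. Fearnley \cite{Fearnley} proved this for the total and average reward criteria by adapting Friedmann's construction for parity games \cite{Friedmann}, and Hollanders, Delvenne and Jungers \cite{HDJ} extended it to discount factors close to 1. Zhong and Ye \cite{ZY} recently obtained exponential worst-case bounds even for deterministic MDPs with a constant number of actions per state.

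\emph{Smoothed analysis} \cite{ST} asks whether such hard instances survive small changes in their numerical data. For deterministic discounted and mean-payoff games there are algorithms of polynomial smoothed complexity \cite{LS,ACL}. For Greedy PI on general MDPs, Christ and Yannakakis \cite{CY} showed that hardness does survive. Their main theorem gives MDPs with $N$ states and parameters in $[-2,2]$ on which Greedy PI takes at least $2^{(N/6)^{1/3}}$ iterations, for large $N$, however the nonzero rewards and probabilities are perturbed by up to $1/N$. It holds for the total and average reward criteria.

Their proof, the only one we know of, passes through three constructions. The first is a binary counter for a modified algorithm. The second adds delaying actions, so that Greedy PI imitates that algorithm. The third replaces the exponentially large and small parameters by gadgets, after which the inequalities between these parameters are established again.

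\subsection{Our Results}

We prove the theorem directly, with one construction. Our MDP has a single nonzero reward, equal to 1, and its nonzero transition probabilities lie in $\{\frac14,\frac12,\frac34,1\}$. Under every perturbation by at most $1/100$, Greedy PI follows the same explicit sequence of policies and takes at least $2^{\sqrt{N/3}}$ iterations (Theorem~\ref{thm:main} and Corollary~\ref{cor:avg}). This contains the main theorem of \cite{CY}, with a larger exponent and a larger perturbation radius.

The construction also settles two questions from the conclusion of \cite{CY}. Perturbations of a small constant size do not make Greedy PI polynomial, and a smoothed lower bound holds for the reachability criterion (Corollary~\ref{cor:reach}).

\subsection{Outline of proof techniques}

Greedy PI will simulate an $n$-bit counter. Bit $i$ is a cycle with $i$ choice states, and the bit is 1 when the cycle is closed. The cycle leaks to a valuable state with tiny probability. An open cycle therefore gains one edge per iteration, and its values hardly change until the last edge is added. The shortest open cycle closes first. Its value then jumps, which reopens the lower cycles and erases the progress of the other open ones. This is one increment of the counter.

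These devices come from earlier work. Cycles as bits, and cycles that close one edge at a time, are due to Friedmann \cite{Friedmann}. The tiny leak is Fearnley's \cite{Fearnley}. Friedmann, Hansen and Zwick \cite{FHZ} gave longer cycles to higher bits in their lower bound for Random-Edge. We produce the leak with the chain of random states of Melekopoglou and Condon \cite{MC}, as is done in \cite{CY}.

What we add is a way to rank the bits without a hierarchy of rewards. Level $i$ of the MDP has a low and a high state, whose values span an interval. If this interval is rescaled to $[0,1]$, then the interval of level $i-1$ is $[\frac14,\frac7{16}]$ when bit $i$ is 0 and $[\frac12,\frac58]$ when bit $i$ is 1. Each bit thus outweighs all the lower bits together. Apart from the smallness of the leak, the proof rests on the two inequalities
\[
\tfrac7{16}<\tfrac12 \qquad\text{and}\qquad \tfrac12\cdot\tfrac7{16}<\tfrac14 .
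\]
The first lets a newly closed cycle reset the lower ones. The second keeps the low states from routing through open cycles. Both involve the probabilities of one level only, so perturbations do not accumulate from level to level. A similar locality underlies the robustness of the graph of \cite{MC}, which is shown in \cite{CY} for rules that switch one state at a time.

\medskip
\noindent{\bf Organization of the paper.}
Section 2 fixes the model. Section 3 contains the construction and the whole proof. Section 4 treats the reachability and discounted criteria, and Section 5 lists open questions.

\section{Preliminaries}

An MDP has finitely many states, each with finitely many actions, except for \emph{sinks}, which have none. Action $a$ at state $s$ pays a reward $r(s,a)$ and leads to $s'$ with probability $p(s'|s,a)$. A \emph{policy} selects one action at every non-sink state. In our MDPs every policy reaches a sink with probability 1.

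Fix a policy. Under the \emph{total reward} criterion, the \emph{value} $V(s)$ is the expected sum of the rewards collected starting from $s$. The \emph{appeal} of action $a$ at $s$ is
\[
r(s,a)+\sum_{s'}p(s'|s,a)\,V(s').
\]
The appeal of the selected action equals $V(s)$. The state $s$ is \emph{switchable} if some action has appeal strictly greater than $V(s)$. An iteration of \emph{Greedy PI} moves every switchable state to an action of greatest appeal and leaves the other states unchanged. The algorithm stops when no state is switchable. We write $[n]=\{1,\dots,n\}$.

\paragraph{Smoothed model.}
We use the model of \cite{CY}. A \emph{$\sigma$-perturbation} of an MDP changes each nonzero reward and each nonzero transition probability by at most $\sigma$, in such a way that every action still has a probability distribution. Zero rewards and zero probabilities stay zero. A lower bound for all $\sigma$-perturbations holds in particular in expectation, for any distribution over them.

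\section{A smoothed lower bound under the total and average reward criteria}

\subsection{Construction}

The MDP $M_n$ is shown in Figure~\ref{fig:level}. It has a sink $\ell_n$ and a state $h_n$ whose only action goes to the sink with reward 1. All other rewards are 0. Every other state is either a \emph{choice state}, whose actions are deterministic, or a \emph{random state}, which has one action. The appeal of an action at a choice state is therefore the value of its endpoint. For each $i\in[n]$ we have the following states.

\begin{itemize}
\item $\ell_{i-1}$ is a choice state with actions to $c_i$ and to $e_i$.
\item $c_i$ goes to $h_i$ with probability $\alpha_i=\frac14$, and otherwise to $\ell_i$.
\item $e_i$ goes to $b_i$ with probability $\beta_i=\frac12$, and otherwise to $\ell_i$.
\item $h_{i-1}$ goes to $h_i$ with probability $\gamma_i=\frac14$, and otherwise to $\ell_{i-1}$.
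\item $v_{i,1},\dots,v_{i,i}$ are the choice states of \emph{cycle $i$}, and $b_i$ is another name for $v_{i,i}$. Each $v_{i,j}$ has a \emph{forward} action to $v_{i,j-1}$ and an action to each of $h_0,e_1,\dots,e_n$. We call these $n+1$ states the \emph{exits}.
\item $v_{i,0}$ is the first of a chain of $2n+1$ random states. Each goes to the next one (the last goes to $h_i$) with probability $\frac14$, and otherwise to $b_i$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,scale=0.85,font=\small,
  ch/.style={draw,circle,minimum size=9mm,inner sep=0pt},
  rd/.style={draw,rectangle,minimum size=8mm,inner sep=2pt}]
\node[rd] (hp) at (0,2.6) {$h_{i-1}$};
\node[rd] (h) at (10,2.6) {$h_i$};
\node[ch] (lp) at (0,0) {$\ell_{i-1}$};
\node[rd] (c) at (2.5,1) {$c_i$};
\node[rd] (e) at (2.5,-1) {$e_i$};
\node[ch] (l) at (5,0) {$\ell_i$};
\node[ch] (b) at (2.5,-3) {$b_i$};
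\node (d) at (5,-3) {$\cdots$};
\node[ch] (v1) at (7.5,-3) {$v_{i,1}$};
\node[rd] (v0) at (10,-3) {$v_{i,0}$};
\draw[->] (hp) -- node[above] {$\gamma_i$} (h);
\draw[->] (hp) -- (lp);
\draw[->] (lp) -- (c);
\draw[->] (lp) -- (e);
\draw[->] (c) -- node[below] {$\alpha_i$} (h);
\draw[->] (c) -- (l);
\draw[->] (e) -- (l);
\draw[->] (e) -- node[left] {$\beta_i$} (b);
\draw[->] (b) -- (d);
\draw[->] (d) -- (v1);
\draw[->] (v1) -- (v0);
\draw[->] (v0) -- node[right] {$\ep_i$} (h);
\draw[->] (v0) to[bend right=28] (b);
\draw[->,dashed] (b) -- (2.5,-4.2) node[below] {exits};
\draw[->,dashed] (v1) -- (7.5,-4.2) node[below] {exits};
\end{tikzpicture}
\caption{The part of $M_n$ for bit $i$. Circles are choice states and boxes are random states. The chain starting at $v_{i,0}$ is drawn as one state.}
\label{fig:level}
\end{figure}

The number of states is
\[
N=2+4n+\frac{n(n+1)}2+n(2n+1)=\frac{5n^2+11n+4}{2},
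\]
which is at most $3n^2$ for $n\ge12$. There are $O(n^3)$ actions.

\paragraph{Parameters.}
From now on fix any $\frac1{100}$-perturbation of $M_n$, and let $\alpha_i,\beta_i,\gamma_i$ denote the perturbed probabilities. Then
\[
\alpha_i,\gamma_i\in[0.24,\,0.26],\qquad \beta_i\in[0.49,\,0.51].
\]
Under every policy, each state has a path to the sink. Indeed, $h_{i-1}$ has an edge to $h_i$; both $c_i$ and $e_i$ have an edge to $\ell_i$, and $\ell_{i-1}$ selects one of them; and from cycle $i$ or its chain there is a path to an exit or to $h_i$. So the sink is reached with probability 1. Perturbing the only nonzero reward multiplies all values and appeals by the same positive number, so we may assume that this reward is still 1. Then $V(s)\in[0,1]$ is the probability of visiting $h_n$ from $s$.

Let $\ep_i$ be the probability of passing through the whole chain from $v_{i,0}$ to $h_i$, and put $\ep=0.3\cdot10^{-n}$. Since $0.26^2<0.1$,
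\begin{equation}\label{eq:leak}
V(v_{i,0})=V(b_i)+\ep_i\bigl(V(h_i)-V(b_i)\bigr),\qquad 0<\ep_i\le0.26^{2n+1}<\ep .
\end{equation}

\paragraph{Positions.}
For $0\le t\le i$ and an exit $z$, cycle $i$ is in \emph{position} $(t,z)$ if $v_{i,1},\dots,v_{i,t}$ go forward and $v_{i,t+1},\dots,v_{i,i}$ select $z$. The cycle is \emph{closed} if $t=i$ and \emph{open} if $t<i$. Each policy that we meet is specified by three items: the set $E$ of indices $i$ such that $\ell_{i-1}$ selects $e_i$, the set $C$ of closed cycles, and a position shared by all the open cycles.

\paragraph{Invariant.}
The counter \emph{holds} the set $B\subseteq[n]$ if $E=C=B$ and the open cycles are in position $(0,h_0)$. The \emph{all-zero policy} is the one in which it holds $\emptyset$.

\paragraph{Phases.}
Let $B\ne[n]$ and let $m$ be the least index not in $B$. The successor of $B$ in binary counting is $B^+=(B\cup\{m\})\setminus[m-1]$. We will show that Greedy PI takes the counter from $B$ to $B^+$ through the following policies.
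\[
\begin{array}{l|c|c|c}
\text{policy} & E & C & \text{open cycles}\\ \hline
\pi_t\quad(0\le t<m) & B & B & (t,h_0)\\
\pi_m & B & B\cup\{m\} & (m,h_0)\\
\pi_{m+1} & B\cup\{m\} & B^+ & (0,e_m)\\
\pi_{m+2} & B^+ & B^+ & (0,h_0)
\end{array}
\]
In words, there are three phases.
\begin{enumerate}
\item The open cycles advance for $m$ iterations, until the shortest one, cycle $m$, closes.
\item The cycles below $m$ and the remaining open cycles switch to the exit $e_m$.
\item These cycles switch to the exit $h_0$.
\end{enumerate}
Throughout, $E$ follows $C$ with a delay of one iteration.

\subsection{Propositions}

The first proposition describes how a cycle responds to the exits. We call an exit \emph{best} if its value is strictly greater than that of every other exit.

\begin{proposition}\label{prop:cycle}
If cycle $i$ is closed, then $V(b_i)=V(h_i)$. If $y$ is the best exit, then the next iteration acts on cycle $i$ as follows.
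\begin{enumerate}[(a)]
\item A closed cycle stays closed if $V(y)<V(h_i)$. It moves to $(0,y)$ if $V(y)>V(h_i)$.
\item An open cycle in position $(t,z)$ moves to $(t+1,z)$ if $y=z$ and $V(z)<V(h_i)$. It moves to $(0,y)$ if $V(y)\ge V(z)+\ep$.
\end{enumerate}
\end{proposition}

\begin{proof}
In a closed cycle, $v_{i,0},\dots,v_{i,i}$ have the same value, and by \eqref{eq:leak} this value is $V(h_i)$. So all forward actions have appeal $V(h_i)$, which gives (a).

In an open cycle in position $(t,z)$ we have $V(b_i)=V(z)$, and \eqref{eq:leak} gives
\[
V(v_{i,j})=
\begin{cases}
V(z)+\ep_i\bigl(V(h_i)-V(z)\bigr) & \text{if } 0\le j\le t,\\
V(z) & \text{if } t<j\le i.
\end{cases}
\]
Suppose that $y=z$ and $V(z)<V(h_i)$. At $v_{i,1},\dots,v_{i,t+1}$ the forward action is then the unique action of greatest appeal. At the other states of the cycle no action has appeal above the current value $V(z)$, so they are not switchable. If instead $V(y)\ge V(z)+\ep$, then $V(y)$ exceeds all the displayed values, and every state of the cycle switches to $y$.
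\end{proof}

The next two propositions locate the values of the remaining states.

\begin{proposition}\label{prop:reset}
Under $\pi_{m+1}$ we have $V(\ell_{m-1})=\dots=V(\ell_0)=V(e_m)$.
\end{proposition}

\begin{proof}
Here $[m]\subseteq E$, so $V(\ell_{i-1})=V(e_i)$ for $i\in[m]$. In particular $V(\ell_{m-1})=V(e_m)$. Let $1\le i<m$ and assume that $V(\ell_i)=V(e_m)$. Since $b_i$ selects $e_m$, both successors of $e_i$ have value $V(e_m)$. Hence $V(\ell_{i-1})=V(e_i)=V(e_m)$.
\end{proof}

Let $w_i=V(h_i)-V(\ell_i)$ be the width of the interval of level $i$.

\begin{proposition}\label{prop:nest}
The following hold under each of $\pi_0,\dots,\pi_{m+1}$.
\begin{enumerate}[(a)]
\item $V(\ell_n)\le\dots\le V(\ell_0)<V(h_0)<\dots<V(h_n)$, and $w_i\ge10^{i-n}$ for $0\le i\le n$.
\item If $i\in[n]\setminus E$, then $V(h_{i-1})\le V(\ell_i)+0.46\,w_i$.
\item $V(e_i)>V(c_i)$ for $i\in C$, and $V(e_i)<V(c_i)$ for $i\in[n]\setminus C$.
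\end{enumerate}
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eq:ce}
V(c_i)=V(\ell_i)+\alpha_iw_i,\qquad
V(e_i)=
\begin{cases}
V(\ell_i)+\beta_iw_i & \text{if } i\in C,\\
V(\ell_i) & \text{if } i\in E\setminus C.
\end{cases}
\end{equation}
The first case holds because $V(b_i)=V(h_i)$. The second arises only under $\pi_{m+1}$ with $i<m$, where $V(e_i)=V(\ell_{i-1})=V(\ell_i)$ by Proposition~\ref{prop:reset}. Hence $V(\ell_{i-1})=V(\ell_i)+\theta_iw_i$, with $\theta_i=\alpha_i$ if $i\notin E$ and $\theta_i\in\{0,\beta_i\}$ if $i\in E$. The definition of $h_{i-1}$ now gives
\[
w_{i-1}=\gamma_i(1-\theta_i)\,w_i,\qquad
V(h_i)-V(h_{i-1})=(1-\gamma_i)(1-\theta_i)\,w_i .
\]
Since $w_n=1$ and $\gamma_i(1-\theta_i)\ge0.24\cdot0.49>0.1$, part (a) follows by downward induction on $i$. If $i\notin E$, then $(1-\gamma_i)(1-\theta_i)\ge0.74^2>0.54$, which gives (b).

For $i\in C\cup E$, part (c) follows from \eqref{eq:ce} and $0<\alpha_i<\beta_i$. Let $i\notin C\cup E$. Then $b_i$ selects $h_0$, except under $\pi_{m+1}$, where it selects $e_m$ and has value $V(\ell_0)$. In both cases $V(b_i)\le V(h_0)\le V(h_{i-1})$. By (b),
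\[
V(e_i)\le V(\ell_i)+0.51\cdot0.46\,w_i<V(\ell_i)+0.24\,w_i\le V(c_i).\qedhere
\]
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $n\ge12$ and let $N$ be the number of states of $M_n$. On every $\frac1{100}$-perturbation of $M_n$, Greedy PI started at the all-zero policy takes at least $2^n\ge2^{\sqrt{N/3}}$ iterations under the total reward criterion.
\end{theorem}

\begin{proof}
Fix $B\ne[n]$. We show that Greedy PI maps $\pi_t$ to $\pi_{t+1}$ for $0\le t\le m+1$. By Proposition~\ref{prop:nest}(c), the next set $E$ is always the current set $C$, as the table requires. It remains to follow the cycles.

We have $V(e_i)=V(\ell_{i-1})$ if $i\in E$, and $V(e_i)<V(c_i)=V(\ell_{i-1})$ if $i\notin C\cup E$. So by Proposition~\ref{prop:nest}(a),
\begin{equation}\label{eq:exit}
V(e_i)<V(h_0)\qquad\text{unless } i\in C\setminus E .
\end{equation}
The set $C\setminus E$ is $\{m\}$ under $\pi_m$ and is empty under the other policies. Under those other policies $h_0$ is therefore the best exit. As $V(h_0)<V(h_i)$ for all $i\in[n]$, their closed cycles stay closed by Proposition~\ref{prop:cycle}(a).

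\medskip\noindent\textbf{Phase 1} ($t<m$).
The open cycles are in position $(t,h_0)$, and $h_0$ is the best exit. By Proposition~\ref{prop:cycle}(b) they move to $(t+1,h_0)$. The least open index is $m$, so no cycle closes if $t+1<m$, and exactly cycle $m$ closes if $t+1=m$. The result is $\pi_{t+1}$.

\medskip\noindent\textbf{Phase 2} ($t=m$).
Since $m\in C$, we have $V(e_m)=V(\ell_m)+\beta_mw_m$. Since $m\notin E$ and $(\beta_m-0.46)\,w_m\ge0.03\cdot10^{1-n}=\ep$, Proposition~\ref{prop:nest}(b) gives
\[
V(h_0)+\ep\;\le\;V(h_{m-1})+\ep\;\le\;V(e_m)\;<\;V(h_m).
\]
By \eqref{eq:exit}, $e_m$ is the best exit. Since $V(h_i)$ increases with $i$, Proposition~\ref{prop:cycle} shows that the closed cycles $i\ge m$ stay closed, and that the closed cycles $i<m$ and all open cycles move to $(0,e_m)$. The result is $\pi_{m+1}$.

\medskip\noindent\textbf{Phase 3} ($t=m+1$).
The best exit is $h_0$, and Proposition~\ref{prop:reset} gives $V(h_0)=V(e_m)+w_0\ge V(e_m)+\ep$. By Proposition~\ref{prop:cycle}(b) the open cycles move to $(0,h_0)$. The result is $\pi_{m+2}$, in which the counter holds $B^+$.

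\medskip
Starting from the all-zero policy, the counter is thus incremented $2^n-1$ times. Each increment takes at least two iterations, because $\pi_0$, $\pi_m$ and $\pi_{m+1}$ are distinct. (In the last increment $\pi_{m+1}=\pi_{m+2}$, and the algorithm stops there.) The total is at least $2(2^n-1)\ge2^n$.
\end{proof}

For the average reward criterion, give the sink a self-loop with reward 0. Policy Iteration now compares actions first by gain and then by bias \cite[Chapter 9]{Puterman}. Every policy is absorbed at the sink, so all gains are 0 and the bias of a state is its total reward value. As observed in \cite{Fearnley}, the algorithm then makes the same switches under both criteria.

\begin{corollary}\label{cor:avg}
Theorem~\ref{thm:main} also holds under the average reward criterion.
\end{corollary}

For $n\ge12$ we have $1/N<1/100$ and $\sqrt{N/3}>(N/6)^{1/3}$, and all parameters of $M_n$ lie in $[0,1]$. So Theorem~\ref{thm:main} and Corollary~\ref{cor:avg} imply the theorem of Christ and Yannakakis stated in the introduction.

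\section{Smoothed lower bounds under the reachability and discounted criteria}

Under the \emph{reachability} criterion there are no rewards, and the value of a state is its probability of reaching a target sink. In Section 3, $V(s)$ was already the probability of visiting $h_n$. Deleting the action of $h_n$ and making it the target therefore changes no value and no switch.

\begin{corollary}\label{cor:reach}
Theorem~\ref{thm:main} also holds under the reachability criterion with target $h_n$.
\end{corollary}

Under the \emph{discounted} criterion with factor $\lambda<1$, a reward collected after $k$ steps is weighted by $\lambda^k$, and the sum in the definition of appeal is multiplied by $\lambda$. A limiting argument in the manner of \cite{HDJ} covers this case.

\begin{corollary}
For each $n\ge12$ there is a $\lambda_n<1$ such that Theorem~\ref{thm:main} also holds under the discounted criterion, for every $\lambda\in[\lambda_n,1)$.
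\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, the action that a choice state selects next is strictly more appealing than each of its other actions, with one exception. In Phase 1, if $v_{i,j}$ and $v_{i,j-1}$ both select $h_0$, then the forward action of $v_{i,j}$ ties with its current action. With discounting, $V(v_{i,j-1})=\lambda V(h_0)<V(h_0)$, so the current action wins this comparison.

Every policy is absorbed at the sink, so its values are jointly continuous in the parameters and in $\lambda\in[0,1]$. There are finitely many policies, and the $\frac1{100}$-perturbations form a compact set. Hence all the strict comparisons persist, for all these perturbations, once $\lambda$ is close enough to 1.
\end{proof}

\section{Conclusion}

Representing the counter by nested intervals of values makes it robust from the start, and no rewards of different magnitudes have to be simulated or compared. The resulting bound is $2^{\Omega(\sqrt N)}$, under perturbations of constant size and already for reachability.

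Two questions remain. The MDP $M_n$ has $\Theta(n^2)$ states because every bit has its own cycle and its own chain. Can these be shared, to give a smoothed lower bound of $2^{\Omega(N)}$? Also, the states of the cycles have $n+2$ actions. Do two actions per state suffice in the smoothed model, as they do in the worst case for discounted MDPs \cite{ZY}?

\begin{thebibliography}{MMM99}

\bibitem[ACL26]{ACL}
A.~Asadi, K.~Chatterjee and R.~Luo.
Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games.
arXiv:2610.14150, 2026.

\bibitem[CY23]{CY}
M.~Christ and M.~Yannakakis.
The smoothed complexity of policy iteration for Markov decision processes.
In \emph{STOC}, 2023. arXiv:2212.00083.

\bibitem[Fea10]{Fearnley}
J.~Fearnley.
Exponential lower bounds for policy iteration.
In \emph{ICALP}, 2010. arXiv:1003.3418.

\bibitem[FHZ11]{FHZ}
O.~Friedmann, T.~D. Hansen and U.~Zwick.
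Subexponential lower bounds for randomized pivoting rules for the simplex algorithm.
In \emph{STOC}, 2011.

\bibitem[Fri11]{Friedmann}
O.~Friedmann.
An exponential lower bound for the latest deterministic strategy iteration algorithms.
\emph{Logical Methods in Computer Science}, 7(3), 2011. Preliminary version in \emph{LICS}, 2009.

\bibitem[HDJ12]{HDJ}
R.~Hollanders, J.-C. Delvenne and R.~M. Jungers.
The complexity of policy iteration is exponential for discounted Markov decision processes.
In \emph{CDC}, 2012.

\bibitem[How60]{Howard}
R.~A. Howard.
\emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem[LS26]{LS}
B.~Loff and M.~Skomra.
Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph.
arXiv:2610.22149, 2026.

\bibitem[MC94]{MC}
M.~Melekopoglou and A.~Condon.
On the complexity of the policy improvement algorithm for Markov decision processes.
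\emph{ORSA Journal on Computing}, 6(2), 1994.

\bibitem[Put94]{Puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[ST04]{ST}
D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.
\emph{Journal of the ACM}, 51(3), 2004.

\bibitem[Ye11]{Ye}
Y.~Ye.
The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate.
\emph{Mathematics of Operations Research}, 36(4), 2011.

\bibitem[ZY26]{ZY}
H.~Zhong and Y.~Ye.
Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy.
arXiv:2609.40147, 2026.

\end{thebibliography}

\end{document}
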